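# Reconstructibility of Undirected Networks for All Positive Weights: a Square-Root Threshold on Random Graphs with Bounded Degrees at Least Five

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies undirected networks of single integrators with positive edge weights, where both the graph and the weights are unknown. Some nodes, called ports, are excited and measured. We ask when their transfer matrix determines the network among all networks of this kind with no more nodes, however dense. We first give a graph condition under which it does so for every choice of weights. Our main result concerns a uniformly random graph on $n$ nodes with prescribed degrees between $5$ and a constant, and randomly placed ports. With high probability, $\sqrt n(\log n)^C$ ports suffice for all weights simultaneously, where $C$ depends on the degree bound. With at most $\sqrt n/(\log n)^2$ ports, with high probability reconstruction fails on an open set of state matrices. On these graphs, zero forcing requires a constant fraction of all nodes. Finally, under uniform bounds on weights and eigenvalues, data of inverse polynomial accuracy suffice in the first regime. They do not suffice in the second, even if the graph is known.

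## I. Introduction

Consensus protocols, thermal systems and resistive-capacitive circuits are commonly modeled by a symmetric state matrix with nonnegative off-diagonal entries. The positive entries are the edges of an undirected graph. Usually only a few nodes of such a network are accessible. A basic question is how many are needed to determine the rest.

For a *known* graph, van Waarde, Tesi and Camlibel [1] proved that the state matrix is identifiable if the nodes that are both excited and measured form a zero forcing set. A similar criterion for spin networks is due to Burgarth and Maruyama [2]. The guarantee holds for every choice of positive weights. It therefore covers cases, such as equal weights, about which generic results say nothing. On a typical sparse graph, however, a zero forcing set contains a constant fraction of the nodes.

For an *unknown* graph the situation looks worse. In a class of general state-space networks, reconstruction requires measuring every node [3]. Families of networks that explain the same data are described in [4] and, for resistive-capacitive models, in [5].

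In this paper we keep the model of [1] and its demand that all weights be covered, but we drop the knowledge of the graph. We do not replace this knowledge by a sparsity assumption. The true network must be distinguished from every undirected network with positive weights and no more nodes.

The closest earlier results for unknown graphs are [6] and [7]. Blåsten, Isozaki, Lassas and Lu [6] recover a graph from boundary spectral data, provided that both it and its competitor satisfy a Two-Points Condition and some further assumptions. Their examples include trees and lattices. Anandkumar, Hassidim and Kelner [7] study sparse Erdős–Rényi graphs, with additive delays measured along routes between randomly chosen nodes. Their algorithms achieve sublinear edit distance with about $n^{5/6}$ nodes. With about $n^{11/12}$ nodes and data on second shortest routes, they achieve consistent recovery. They also prove a lower bound of about $\sqrt n$ nodes for route data, which does not apply to transfer matrices.

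Our main contribution is the threshold for random graphs with prescribed degrees between $5$ and a constant, and randomly placed ports. It equals $\sqrt n$ up to logarithmic factors.

- With $\sqrt n(\log n)^C$ ports, with high probability the graph and the state matrix are determined exactly, for all weights (Theorem 7). The graph is already determined by the hop distances between the ports.
- With at most $\sqrt n/(\log n)^2$ ports, with high probability there is an open set of state matrices whose transfer matrices are also produced by networks with a clique on half of the nodes (Theorem 10).

Counting parameters does not predict this threshold. A transfer matrix of order $n$ with $p$ ports has about $pn$ parameters, while the true network has $O(n)$ and a competitor may have about $n^2/2$. Uniqueness comes from the sign constraints. As a second contribution, we show that the same threshold governs the accuracy that the data must have, under uniform bounds on weights and eigenvalues (Theorem 11).

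Several ingredients are classical. Weights are recovered by the four-point method for tree metrics [8], which is also used in [7]. The negative result uses moment matching by Jacobi matrices [9], and a dominant pole as in positive realization theory [10]. Our instability bound is a network analogue of Mandache's [11].

Section II collects preliminaries and Section III formulates the problem. The main results are in Section IV. Section V treats inexact data, and Section VI concludes.

## II. Preliminaries

We write $e_v$ for a standard unit vector, $\mathbf 1$ for the all-ones vector and $\|\cdot\|$ for the spectral norm. Inequalities between vectors or matrices are entrywise. Logarithms are natural.

### A. Graph theory

Graphs are finite, simple and undirected. For $G=(V,E)$ with $|V|=n$, let $\operatorname{dist}$ be the hop distance and $B(x,r)$ the set of nodes within distance $r$ of $x$. A *geodesic* is a shortest path. The *cycle rank* of a graph is the least number of edges whose deletion leaves a forest.

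Given an edge $a'a$, the *cone* of depth $i$ at $a$ consists of the non-backtracking walks of length at most $i$ from $a$ that do not begin with $aa'$. The cone is *full* if these walks have distinct endpoints. Its *leaves* are the endpoints of the walks of length $i$.

### B. Random graphs

Fix $\Delta\geq5$, and prescribe degrees $5\le d_v\le\Delta$ with even sum. A *random pair* $(G;W)$ consists of a uniformly random graph with these degrees and an independent, uniformly random set $W$ of $p\geq1$ nodes. An event holds *with high probability* (w.h.p.) if its probability tends to one as $n\to\infty$, for any choice of the degrees.

We use the configuration model, in which node $v$ has $d_v$ half-edges and all half-edges are paired uniformly at random. The result is simple with probability bounded away from zero, and is then distributed as $G$ [12]. Hence statements that hold w.h.p. in this model also hold w.h.p. for $G$. Moreover, w.h.p. $G$ is an expander: for a constant $\alpha>0$, at least $\alpha|S|$ edges leave each set $S$ of at most $n/2$ nodes [13]. In particular, its diameter is $O(\log n)$.

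An *exploration* starts from a set of reached nodes. Each step reveals the partner of an unpaired half-edge at a reached node. The step is a *collision* if the partner belongs to a node that was already reached. The cycle rank of the revealed graph is at most the number of collisions. Suppose there are at most $m\le n$ starting nodes and at most $m$ steps. Then each step is a collision with conditional probability at most $2\Delta m/n$, so

$$
\mathbb P(\text{at least } i \text{ collisions})\le(2\Delta m^2/n)^i. \tag{1}
$$

### C. Dynamical networks

Let $\mathcal Q_+(G)$ be the set of real symmetric matrices $X$ such that, for $x\neq y$, we have $X_{xy}>0$ if $xy\in E$ and $X_{xy}=0$ otherwise. The diagonal is free. This is the class considered in [1]. The nodes of $W\subseteq V$ are called *ports*, and the others are *hidden*. With $M$ the matrix with columns $e_w$, $w\in W$, the network is

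$$
\dot\xi=X\xi+Mu,\qquad y=M^\top\xi .
$$

Its transfer matrix is $T_X(s)=M^\top(sI-X)^{-1}M$. Knowing $T_X$ is equivalent to knowing the Markov parameters $(X^i)_{uw}$ for $u,w\in W$ and $i\geq0$. Expanding these as sums over walks gives the following.

**Observation 1.** The distance $\operatorname{dist}(u,w)$ is the least $i$ with $(X^i)_{uw}\neq0$, because all geodesics contribute positively. Suppose that $u$ and $w$ are joined by a unique geodesic, of length $i$. Let $\pi(u,w)$ be the product of its edge weights and $\sigma(u,w)$ the sum of the diagonal entries at its nodes. Then

$$
(X^i)_{uw}=\pi(u,w),\qquad (X^{i+1})_{uw}=\pi(u,w)\sigma(u,w)+(X_\circ^{i+1})_{uw}, \tag{2}
$$

where $X_\circ$ is $X$ with its diagonal set to zero.

### D. Network reconstructibility

**Definition 1.** The pair $(G;W)$ is *reconstructible* if the following holds for every graph $\bar G$ on at most $n$ nodes, including those of $W$. Whenever $X\in\mathcal Q_+(G)$ and $\bar X\in\mathcal Q_+(\bar G)$ satisfy $T_X=T_{\bar X}$, the two matrices coincide after a relabeling of the hidden nodes.

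Following [1], we call $(G;W)$ *identifiable* if $X\mapsto T_X$ is injective on $\mathcal Q_+(G)$.

**Remark 1.** The restrictions on the competitor cannot be dropped. Without a bound on its size, a hidden node could be split into two nonadjacent copies, with the same diagonal entry and with weights divided by $\sqrt2$. Without the sign constraint, any orthogonal change of the hidden coordinates would be allowed. Neither operation changes $T_X$.

## III. Problem statement

Definition 1 quantifies over all weights and all competing graphs. We would like to verify it from $G$ and $W$ alone, and to know how many ports it typically requires. Since the graph is unknown, it is natural to place the ports independently of it.

**Problem 1.** Find a graph condition for reconstructibility, and determine the number of ports at which a random pair becomes reconstructible.

## IV. Main results

### A. A graph condition

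The idea is to describe every node as the midpoint of many pairs of ports, in such a way that no node of a competitor can serve two true nodes.

**Definition 2.** Let $r\geq1$. Suppose that each node $x$ is assigned two sets $A_1(x),A_2(x)$ of $k\geq 1$ ports each. Write $A(x)=A_1(x)\cup A_2(x)$ and $U=\bigcup_xA(x)$. Call $\{u,w\}$ an *$x$-pair* if $u\in A_1(x)$ and $w\in A_2(x)$. We say that $(G;W)$ is *$r$-anchored* if, for some $k$, such an assignment exists and the following hold.

- **(A1)** Each $x$-pair is joined by a unique geodesic, which has length $2r$ and midpoint $x$.
- **(A2)** A subset of $U$ with at least $k$ elements and pairwise distances at most $2r$ contains $x$-pairs for at most one $x$.
- **(A3)** If $\operatorname{dist}(x,y)\geq2$, then $\operatorname{dist}(u,w)\geq2r+2$ for some $u\in A(x)$ and $w\in A(y)$.
- **(A4)** For each edge $xy$ there are paths of length $r$ from $x$ to ports $u,u'$ and from $y$ to ports $w,w'$ whose concatenations $u\cdots x\cdots u'$, $\;w\cdots y\cdots w'$, $\;u\cdots xy\cdots w$ and $u'\cdots xy\cdots w'$ are unique geodesics.

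This property is preserved when ports are added. We first show that it determines the graph.

**Lemma 1.** *Let $(G;W)$ be $r$-anchored. Let $\bar G$ have at most $n$ nodes, including those of $W$. Suppose that $\min\{\operatorname{dist}(u,w),2r+2\}$ is the same in both graphs for all $u,w\in W$. Then $\bar G=G$ after a relabeling of the hidden nodes.*

*Proof.* By (A1), the $x$-pairs for $x\in V$ form $nk^2$ distinct pairs. For a node $z$ of $\bar G$, let $S(z)$ be the set of ports of $U$ within distance $r$ of $z$ in $\bar G$. Each of the $nk^2$ pairs has distance $2r$ in $\bar G$, so it lies in some $S(z)$.

The elements of $S(z)$ have pairwise distances at most $2r$ in both graphs. If $|S(z)|<k$, then $S(z)$ contains fewer than $k^2$ of the pairs. Otherwise it contains at most $k^2$ by (A2), with equality only if it contains all $x$-pairs for one $x$. Since $\bar G$ has at most $n$ nodes, equality holds for every $z$, and the resulting map $z\mapsto x$ is a bijection onto $V$.

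If $z$ is a port, it is within distance $r$ of both members of an $x$-pair in $G$ as well. Then $z=x$ by (A1). We may therefore relabel the hidden nodes so that $A(x)\subseteq S(x)$ for all $x$.

If $xy$ is an edge of $\bar G$, all distances between $A(x)$ and $A(y)$ are at most $2r+1$. By (A3), $xy$ is an edge of $G$. So $\bar G$ is a subgraph of $G$. By (A4), each edge of $G$ lies on a unique geodesic of length $2r+1$ between two ports. These ports have the same distance in $\bar G$, so $\bar G$ contains that geodesic. ∎

**Theorem 2.** *If $(G;W)$ is $r$-anchored, then it is reconstructible and identifiable. Only the Markov parameters of order at most $2r+2$ are needed.*

*Proof.* By Observation 1 and Lemma 1, it suffices to recover $X$ when $G$ is given. For an edge $xy$ and ports as in (A4),

$$
X_{xy}^2=\frac{\pi(u,w)\,\pi(u',w')}{\pi(u,u')\,\pi(w,w')}, \tag{3}
$$

$$
X_{xx}+X_{yy}=\sigma(u,w)+\sigma(u',w')-\sigma(u,u')-\sigma(w,w'). \tag{4}
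$$

The first identity in (2), together with (3) and $X_{xy}>0$, gives $X_\circ$. The second identity in (2) then gives the right-hand side of (4). The diagonal entry at a port is a Markov parameter, and every node is within distance $r$ of a port. Applying (4) along a path from that port gives the remaining diagonal entries. ∎

### B. Reconstructibility above the threshold

We now show that a random pair with enough ports is anchored. Put $L=\log n$ and $p=\lceil\sqrt nL^C\rceil$, where $C$ is a large constant. In this subsection, $n$ is large and implied constants depend on $\Delta$ but not on $C$. Let

$$
\nu=\frac{\sum_vd_v(d_v-1)}{\sum_vd_v}\in[4,\Delta-1].
$$

**Lemma 3.** *There is a constant $c_1=c_1(\Delta)$ such that w.h.p. the following holds whenever $\nu^i\le\sqrt n/L^5$. Every ball of radius $i$ has at most $L^5\nu^i$ nodes, and every full cone of depth $i$ has at least $\nu^i/L^{c_1}$ leaves.*

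*Proof.* Explore the ball or cone generation by generation, for at most $\sqrt n$ steps. Let $z_t$ be the number of forward half-edges of generation $t$. A step adds $d_v-1$ to the next count if it reaches a new node $v$, and adds zero otherwise. This increment lies in $[0,\Delta]$ and has conditional mean $\nu+O(n^{-1/2})$.

Suppose $z_t\geq L^4$. Apply Azuma's inequality, padding with increments equal to $\nu$ if fewer than $z_t$ steps are made. Except with probability $e^{-\Omega(L^2)}$, we get $z_{t+1}\le(\nu+1/L)z_t$. If the generation is completed without collisions, we also get $z_{t+1}\geq(\nu-1/L)z_t$. By a union bound, w.h.p. these estimates hold for all starting points and all $t\le L$.

It follows that $z_t\le\Delta L^4(\nu+1/L)^t=O(L^4\nu^t)$. This proves the upper bound and shows that the step limit is not reached. In a full cone there are no collisions. Hence $z_t\geq4^t$, which exceeds $L^4$ after $O(\log L)$ generations. From then on $z_t$ grows by a factor of at least $\nu-1/L$ per generation, which proves the lower bound. ∎

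Let $r_0$ be the least integer with $p\nu^{r_0}\geq3nL^{c_1+1}$, and set

$$
\mu=\lceil L^{c_1+7}\rceil,\qquad \lambda=\lceil3L\rceil,\qquad q=(4\lambda+2)\mu,\qquad k=4\lambda q^2+2 .
$$

Let $j$ be the least integer with $4^{j-1}\geq k+2\lambda$, and set

$$
r=r_0+j,\qquad R=r+10j,\qquad J=13j .
$$

Then $j=O(\log L)$, $r_0=\Theta(L)$ and $r\le L$.

For $Z\subseteq V$, the *centers* of $Z$ are the nodes of $Z$ and the ports within distance $R$ of $Z$. Let $N(Z)$ be the union of all walks of length at most $R$ that start at a center. Note that $N(Z)$ contains every path of length at most $2R$ between two centers.

**Lemma 4.** *If $C=C(\Delta)$ is large enough, then w.h.p. the following hold.*

- **(P1)** *Every ball of radius $r_0$ contains at most $\mu$ ports. Every full cone of depth $r_0$ has a port among its leaves.*
- **(P2)** *Every ball of radius $J$ induces a graph with at most one cycle.*
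- **(P3)** *For $1\le|Z|\le k$, the cycle rank of $N(Z)$ is at most $\lambda|Z|$.*

*Proof.* For large $C$, Lemma 3 applies with $i=r_0$. Fix a graph that satisfies its conclusion and sample $W$. A full cone of depth $r_0$ has at least $3nL/p$ leaves, so they miss $W$ with probability at most $n^{-3}$. A ball of radius $r_0$ contains on average at most $3\Delta L^{c_1+6}\le\mu/6$ ports. It therefore contains more than $\mu$ with probability at most $(e/6)^\mu$. A union bound gives (P1).

All half-edges in a ball of radius $J$ can be explored in $L^{O(1)}$ steps. By (1), two collisions occur with probability at most $L^{O(1)}/n^2$. This gives (P2).

For (P3), fix $W$ and $Z$. Reveal $N(Z)$ by exploring first from $Z$ and then from the ports that were found. Stop after $m=\lfloor\sqrt n/(3\Delta)\rfloor$ steps. By (1), more than $\lambda|Z|$ collisions occur with probability at most $e^{-\lambda|Z|}\le n^{-3|Z|}$. The sum of these bounds over all nonempty $Z$ tends to zero.

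It remains to check that the exploration finishes in time. A ball of radius $R$ is covered by $L^{O(1)}$ balls of radius $r_0$. By (P1) and Lemma 3, the graph $N(Z)$ thus has $L^{O(1)}$ centers and at most $\sqrt nL^{O(1)-C}$ edges. This is less than $m$ for large $C$. ∎

The rest of the argument is deterministic, and assumes (P1)–(P3). For $x\in Z$, fix a breadth-first tree rooted at $x$ in its component of $N(Z)$. Up to $R$, depth in this tree equals distance from $x$ in $G$. For a node $a$ of depth $j$, let $D_a$ be the subtree formed by $a$ and its descendants. Call $a$ *clean* if $D_a$ contains no endpoint of a non-tree edge. In that case, the edge from $a$ to its parent is the only edge of $N(Z)$ that leaves $D_a$. By (P3), at most $2\lambda|Z|$ nodes of depth $j$ are not clean.

The next lemma shows that a large set of mutually close ports gathers around one node.

**Lemma 5.** *(a) If $k$ ports have pairwise distances at most $2r$, then more than $q$ of them lie in one ball of radius $r$.*

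*(b) If a node $u$ is within distance $2r+1$ of more than $q$ ports of $B(x,r)$, then $\operatorname{dist}(u,x)\le r+3j$.*

*Proof.* (a) Let $Z$ be the set of these ports. For $u\in Z$, let $F_u$ be the union of the walks of length at most $r$ from $u$. The $F_u$ are connected subgraphs of $N(Z)$, and any two of them meet. Suppose that each node lies in at most $q$ of them.

Delete at most $\lambda k$ edges to turn $N(Z)$ into a forest, and root its components. The graphs $F_u$ break into at most $k+q\lambda k$ subtrees in total. If two subtrees meet, the top node of one lies in the other. Hence

$$
k(k-1)/2\le q(k+q\lambda k).
$$

This gives $k-1\le4\lambda q^2$, contrary to the choice of $k$.

(b) Use $Z=\{x,u\}$ and the tree rooted at $x$. At most $\mu$ of the given ports lie in $B(x,r_0)$. Each of the others is within distance $r_0$ of its ancestor $a$ of depth $j$. By (P1), for at most $(4\lambda+1)\mu$ of them the node $a$ is not clean or $D_a$ contains $u$.

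So one of the given ports $w$ has depth greater than $r_0$ and a clean ancestor $a$ with $u\notin D_a$. A geodesic from $u$ to $w$ lies in $N(Z)$, and hence passes through $a$. Thus

$$
\operatorname{dist}(u,a)\le2r+1-(r_0+1-j)=r+2j,
$$

and the claim follows from $\operatorname{dist}(a,x)=j$. ∎

We now choose the ports that describe a node $y$. Call an edge $e$ at $y$ *free* if it is a bridge of the graph induced by $B(y,J)$ and the side not containing $y$ is a tree. That side is the *branch* of $e$. By (P2) and $d_y\geq5$, there are at least three free edges at $y$. Their branches are disjoint.

Each branch has at least $4^{j-1}$ nodes at distance $j$ from $y$. At least $k$ of these are clean for $Z=\{y\}$. For such a node $a$, the cone of depth $r_0$ pointing away from $y$ lies in $D_a$ and is full. By (P1), $D_a$ contains a port $u$ of depth $r$. We call $u$ an *anchor of $y$ along $e$*, and the tree path from $y$ to $u$ its *stem*. Thus every free edge has at least $k$ anchors.

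**Lemma 6.** *(a) Let $u,w$ be anchors of $y$ along different edges. If both lie in $B(x,r+3j)$, then $\operatorname{dist}(x,y)\le5j$.*

*(b) Let $\operatorname{dist}(y,y')\le10j$. Let $u$ be an anchor of $y$ along $e$, and $u'$ an anchor of $y'$ along $e'$. Suppose that $y'$ is not in the branch of $e$, that $y$ is not in the branch of $e'$, and that $e\neq e'$ if $y=y'$. Then every geodesic from $u$ to $u'$ consists of the stem of $u$, a geodesic from $y$ to $y'$, and the stem of $u'$.*

*Proof.* (a) The clean subtrees containing $u$ and $w$ are disjoint. We may therefore assume that $x$ is outside the subtree $D_a$ containing $u$. A geodesic from $u$ to $x$ lies in $N(\{y\})$, so it passes through $a$. Hence $\operatorname{dist}(a,x)\le r+3j-r_0=4j$, and $\operatorname{dist}(y,x)\le 5j$.

(b) Let $a,a'$ be the nodes of depth $j$ on the two stems. The subtrees $D_a$ and $D_{a'}$ refer to $N(\{y\})$ and $N(\{y'\})$, respectively.

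First, the stem segment from $y'$ to $a'$ avoids the branch of $e$. Indeed, it stays in $B(y,J)$ and starts outside that branch, so it could enter only from $y$ along $e$. The hypotheses exclude this. Symmetrically, the segment from $y$ to $a$ avoids the branch of $e'$.

Second, the stem of $u'$ avoids $D_a$. A geodesic from $y$ to $y'$ followed by this stem has length at most $R$. It thus lies in $N(\{y\})$ and can enter $D_a$ only at $a$. The geodesic avoids the branch of $e$, and hence avoids $a$. If $a$ were on the rest of the stem, then $\operatorname{dist}(y',a)\le11j$ would place it in the branch of $e'$. We have just excluded this. Symmetrically, the stem of $u$ avoids $D_{a'}$.

Now take a geodesic from $u$ to $u'$. It has length at most $2R$, and its endpoints are centers of both $\{y\}$ and $\{y'\}$. So it lies in both $N(\{y\})$ and $N(\{y'\})$. By the second fact, it begins with the tree path from $u$ to $a$ and ends with the disjoint tree path from $a'$ to $u'$.

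The part from $a$ to $a'$ has length at most $12j$, so it lies in $B(y,J)\cap B(y',J)$. By the first fact, it begins with the stem segment from $a$ to $y$ and ends with the stem segment from $y'$ to $a'$. These two segments share no edge. What remains is a geodesic from $y$ to $y'$. ∎

We can now state the first half of the threshold.

**Theorem 7.** *For each $\Delta\geq5$ there is a constant $C$ with the following property. Let $(G;W)$ be a random pair with degrees between $5$ and $\Delta$, and with $p\geq\sqrt n(\log n)^C$. Then w.h.p. $(G;W)$ is $r$-anchored for some $r\le\log n$. In particular, it is w.h.p. reconstructible and identifiable.*

*Proof.* By passing to a random subset of $W$, we may assume $p=\lceil\sqrt nL^C\rceil$. Assume (P1)–(P3). For each $x$, choose two free edges, and let $A_1(x)$ and $A_2(x)$ consist of $k$ anchors along the first and the second edge, respectively.

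Lemma 6(b) with $y=y'=x$ gives (A1). For an edge $xy$, both endpoints have two free edges other than $xy$. Anchors along these four edges satisfy (A4), again by Lemma 6(b).

Suppose $0<\operatorname{dist}(x,y)\le10j$. Since the branches at a node are disjoint, any $x$-pair and any $y$-pair contain anchors $u$ and $u'$ to which Lemma 6(b) applies. For these,

$$
\operatorname{dist}(u,u')=2r+\operatorname{dist}(x,y). \tag{5}
$$

Let $S$ be a set as in (A2). By Lemma 5(a), more than $q$ of its elements lie in some ball $B(z,r)$. By Lemma 5(b), $S\subseteq B(z,r+3j)$. If $S$ contains an $x$-pair and a $y$-pair, then $x,y\in B(z,5j)$ by Lemma 6(a). If $x\ne y$, then (5) gives two elements of $S$ at distance greater than $2r$. This is impossible, so (A2) holds.

Finally, let $x\neq y$, and suppose that all distances between $A(x)$ and $A(y)$ are at most $2r+1$. Since $|A(x)|>q$, Lemma 5(b) gives $A(y)\subseteq B(x,r+3j)$. Lemma 6(a) gives $\operatorname{dist}(x,y)\le5j$, and then (5) gives $\operatorname{dist}(x,y)=1$. This proves (A3). ∎

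**Remark 2.** Theorem 7 improves on zero forcing even when the graph is known. In zero forcing, a black node with exactly one white neighbor turns that neighbor black. Start from a zero forcing set $Z$ with $|Z|<n/2$, and stop when $\lfloor n/2\rfloor$ nodes are black. Only the $|Z|$ black nodes that have not yet forced can have white neighbors. Expansion gives $\Delta|Z|\geq\alpha\lfloor n/2\rfloor$. So on these graphs the condition of [1] requires $\Omega(n)$ ports.

### C. Non-reconstructibility below the threshold

To disprove reconstructibility we must match all Markov parameters exactly, with nonnegative weights and without adding nodes. We first match finitely many parameters by a small network. We then embed that network isometrically in the state space of the true one. Finally, one large diagonal entry makes all remaining couplings nonnegative. Signs are controlled by the following estimate.

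**Lemma 8.** *Let finite real sequences satisfy $c_i=\gamma_ix_i+\rho_i$, where $K^{-1}\le\gamma_i\le K$ and $|\rho_i|\le K\sum_{t<i}|x_t|$. If $c_i\geq0$ and $c_{i+1}\geq(4K^2+1)c_i$ throughout, then $c_i/(2K)\le x_i\le2Kc_i$ for all $i$.*

*Proof.* If the claim holds before index $i$, then $|\rho_i|\le2K^2\sum_{t<i}c_t\le c_i/2$. Hence $c_i/2\le\gamma_ix_i\le3c_i/2$, and the claim follows by induction. ∎

**Lemma 9.** *Let $G$ have degrees at most $\Delta$, let $h$ be a hidden node, and put $W^*=W\cup\{h\}$. Suppose that the following hold for some $\ell$.*

- **(B1)** *The nodes of $W^*$ have pairwise distances at least $3$.*
- **(B2)** *There are disjoint paths $\Pi_w$ in $G-W^*$, for $w\in W^*$, with $2\ell+2$ nodes each. The path $\Pi_w$ starts at a neighbor of $w$ and, if $w\neq h$, contains no neighbor of $h$.*
- **(B3)** *Each port is joined to $h$ by a path of length at most $\ell$ that contains no other port.*
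- **(B4)** $n\geq(p+1)^2(2\ell+\Delta+3)$.

*Then for every $X$ in a nonempty open subset of $\mathcal Q_+(G)$ there is $\bar X\in\mathcal Q_+(\bar G)$ with $T_{\bar X}=T_X$, where $\bar G$ has $n$ nodes and a clique on at least $n/2$ of them.*

*Proof.* Let $H=V\setminus W^*$. We describe $X$ as follows. Its block on $H$ is $Y$. The part in $H$ of the column of a port $w$ is $b_w$, and that of the column of $h$ is $\beta b_h$, with $\beta>0$. Finally, $X_{hh}=\kappa$. The diagonal entries at the ports are arbitrary.

*Step 1: the true network.* We first define a base point. Let $Y^0$ have weight $1$ on the edges of the paths $\Pi_w$, and zero in all other off-diagonal positions. For $w\in W^*$, let $b_w^0$ be the unit vector at the first node of $\Pi_w$.

For each ordered pair $c=(v,w)$ of distinct ports, reserve a separate block of $2\ell+2$ nodes of $H$. By (B4), these blocks can avoid the paths and the neighbors of $W^*$. Let $P$ be the tridiagonal matrix of order $2\ell+2$ with diagonal entries $2$ and adjacent entries $1$. On each block, let the diagonal of $Y^0$ list the eigenvalues of $P$, which are positive. Let $f_c^0$ be the vector on this block that corresponds to $e_1$ under an orthogonal diagonalization of $P$.

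The remaining diagonal entries of $Y^0$ are $\Lambda_1$ at neighbors of ports, $\Lambda_2$ at neighbors of $h$, and $1$ elsewhere. The constants $\Lambda_1$ and $\Lambda_2$ will be chosen large, in that order. Each $b_w^0$ and each $f_c^0$ is a cyclic vector of its own block of $Y^0$. Therefore

$$
\text{the vectors }(Y^0)^ib_w^0\text{ and }(Y^0)^if_c^0,\quad 0\le i\le2\ell+1,\quad\text{are linearly independent.} \tag{6}
$$

Now let $Y$ and the $b_w$ have the sign pattern required by $G$, and lie within $\varepsilon$ of the base point. Estimates below refer to $\varepsilon\to0$ with everything else fixed, and are uniform in this choice. For small $\varepsilon$,

$$
Y\geq0,\qquad Yb_w\geq\tfrac12\Lambda_1b_w\quad(w\in W),\qquad Yb_h\geq\tfrac12\Lambda_2b_h. \tag{7}
$$

For distinct $v,w\in W^*$ and $i\le2\ell+1$, the number $b_v^\top Y^ib_w$ is nonnegative and $O(\varepsilon)$. It vanishes for $i=0$ by (B1). By (B3) and (7), $b_w^\top Y^\ell b_h>0$ for every port $w$.

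*Step 2: a small network.* Take $p^2$ disjoint paths, called *chains*, indexed by $(v,w)\in W\times W$. The nodes of a chain have *levels* $0,\dots,\ell$, and those of level $\ell$ are called *exits*. Let $g_{vw}$ be the unit vector at level $0$ of chain $(v,w)$. On these nodes we construct a symmetric matrix $\bar Y\geq0$ and vectors $\bar b_w\geq0$, for $w\in W^*$. The vector $\bar b_h$ will be positive at all exits, and

$$
\bar b_v^\top\bar Y^i\bar b_w=b_v^\top Y^ib_w\qquad(v,w\in W,\ 0\le i\le2\ell+1), \tag{8}
$$

$$
\bar b_w^\top\bar Y^i\bar b_h=b_w^\top Y^ib_h\qquad(w\in W,\ 0\le i\le\ell). \tag{9}
$$

Put $\theta=\varepsilon^{1/3}$. For a port $v$, put $\bar b_v=\tau_vg_{vv}+\theta\sum_{w\neq v}g_{vw}$, where $\tau_v$ is chosen below.

For $v\neq w$, chain $(v,w)$ has diagonal entries $2$ and edge weights $1$. Order the ports. For $v<w$ and $1\le i\le2\ell+1$, join level $\lfloor(i-1)/2\rfloor$ of chain $(v,w)$ to level $\lceil(i-1)/2\rceil$ of chain $(w,v)$ by an edge of weight $\omega_i=\omega_i(v,w)$. There are no other edges between chains. For this pair of ports, (8) is trivial for $i=0$, and otherwise reads

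$$
g_{vw}^\top\bar Y^ig_{wv}=\theta^{-2}\,b_v^\top Y^ib_w .
$$

A walk from level $0$ to level $0$ through the $t$-th cross edge has length at least $t$. Hence the left-hand side equals $\omega_i+\rho_i$, where $\rho_i$ is a polynomial in which every monomial contains some $\omega_t$ with $t<i$. The Jacobian at $\omega=0$ is unit triangular, and the right-hand sides are $O(\varepsilon^{1/3})$. The inverse function theorem gives a solution $\omega=o(1)$. For this solution, $|\rho_i|\le K\sum_{t<i}|\omega_t|$ with $K$ depending only on $\ell$. By (7) and Lemma 8, $\omega\geq0$ if $\Lambda_1$ is large in terms of $\ell$.

Next consider chain $(v,v)$. The $2\ell+2$ numbers $\tau_v^2g_{vv}^\top\bar Y^ig_{vv}$, for $0\le i\le 2\ell+1$, depend on $\tau_v$ and the $2\ell+1$ entries of this chain. List these parameters with $\tau_v$ first and the others in their order along the chain. The Jacobian is then triangular, and it is nonsingular when $\tau_v$ and the edge weights are positive. If $\tau_v=1$ and the chain copies $Y^0$ on the first $\ell+1$ nodes of $\Pi_v$, the numbers equal $(b_v^0)^\top(Y^0)^ib_v^0$. The other chains contribute $O(\theta^2)$ to (8) for $w=v$. So an $o(1)$ change of these parameters achieves (8) for $w=v$.

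Finally, let $\bar b_h$ equal $\zeta\in(0,\varepsilon)$ at the exits of the chains $(v,w)$ with $v\neq w$, and zero at their other nodes. These entries contribute to (9) only for $i=\ell$. Choose $\zeta$ so small that they contribute at most half of the right-hand side, for every $w$. Then (9) is a triangular system for the entries of $\bar b_h$ on chain $(w,w)$. Its right-hand sides grow by a factor of at least $\Lambda_2/4$ at each step, and the last one is positive. Its coefficients satisfy the bounds of Lemma 8 with $K$ depending only on $\ell$ and $\Lambda_1$. For large $\Lambda_2$, we conclude that $\bar b_h$ is nonnegative, positive at all exits, and $O(\varepsilon)$.

*Step 3: the embedding.* Let $c,c'$ range over ordered pairs of distinct ports. We seek vectors $f_c\in\mathbb R^H$ such that

$$
f_c^\top Y^ib_w=g_c^\top\bar Y^i\bar b_w,\qquad f_c^\top Y^if_{c'}=g_c^\top\bar Y^ig_{c'} \tag{10}
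$$

for $w\in W^*$ and $0\le i\le2\ell+1$. Equations that differ only by exchanging $c$ and $c'$ are counted once. As $\varepsilon\to0$, the right-hand sides tend to the values of the left-hand sides at the base point with $f_c=f_c^0$. By (6), the derivative with respect to the $f_c$ is surjective there. The implicit function theorem therefore solves (10) for small $\varepsilon$.

The vectors $\bar b_w$, for $w\in W$, and $g_c$ form a basis of the coordinates of level $0$. With respect to the levels, $\bar Y$ is block tridiagonal, with off-diagonal blocks close to $I$. So for $t\le\ell$, the vectors $\bar Y^i\bar b_w$ and $\bar Y^ig_c$ with $i\le t$ form a basis of the coordinates of levels at most $t$. Define a matrix $F$ by

$$
F\bar Y^i\bar b_w=Y^ib_w,\qquad F\bar Y^ig_c=Y^if_c\qquad(w\in W,\ 0\le i\le\ell).
$$

Equations (8)–(10) give

$$
F^\top F=I,\qquad F^\top YF=\bar Y,\qquad F^\top b_h=\bar b_h .
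$$

By the definition of $F$, the matrix $YF-F\bar Y$ vanishes outside the exit columns.

*Step 4: the competitor.* Extend $Y$, $F$ and the $b_w$ by zeros to the coordinate $h$. The orthogonal complement of the range of $F$ in $\mathbb R^{H\cup\{h\}}$ contains $e_h$. Its dimension is $n'=n-p-p^2(\ell+1)$, which is at least $n/2$ by (B4). Choose an orthonormal basis of this complement, written as the columns of $\Gamma$, such that $\Gamma^\top e_h=\mathbf 1/\sqrt{n'}$.

Let $\bar X$ be the matrix of $X$ in the orthonormal basis formed by the $e_w$, for $w\in W$, and the columns of $F$ and $\Gamma$. Then $T_{\bar X}=T_X$. We check the signs block by block.

- The block on the ports is unchanged. A port $w$ is coupled to the $F$-coordinates by $\bar b_w\geq0$, and is not coupled to the $\Gamma$-coordinates.
- The block on the $F$-coordinates is $\bar Y\geq0$.
- The block between the $\Gamma$- and $F$-coordinates is $\Gamma^\top YF+\beta\,\mathbf 1\bar b_h^\top/\sqrt{n'}$. Its first term vanishes outside the exit columns. Its second term is nonnegative, and positive in the exit columns. So the block is nonnegative for all large $\beta$.
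- The block on the $\Gamma$-coordinates is $\kappa\mathbf 1\mathbf 1^\top/n'$ plus a matrix independent of $\kappa$. Given $\beta$, it is positive for all large $\kappa$.

Thus $\bar X$ has the required form.

The set of $X$ that admit such an $\bar X$ is semialgebraic. If it had empty interior, a nonzero polynomial would vanish on it. Fix $Y$, the $b_w$ and the diagonal entries at the ports. For each large $\beta$, the polynomial vanishes for all large $\kappa$. It therefore vanishes for all $\beta$ and $\kappa$. The fixed data range over an open set, so the polynomial is zero, a contradiction. ∎

This yields the second half of the threshold.

**Theorem 10.** *Let $(G;W)$ be a random pair with degrees between $5$ and a fixed $\Delta$, and with $p\le\sqrt n/(\log n)^2$. Then w.h.p. $(G;W)$ is not reconstructible. More precisely, w.h.p. the conclusion of Lemma 9 holds.*

*Proof.* Take $\ell=\Theta(\log n)$ such that w.h.p. the diameter is at most $\ell$. Condition (B4) holds for large $n$. Choose $h$ uniformly outside $W$.

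Reveal all edges at $W^*$. Then, for each $w\in W^*$, extend a path from one neighbor of $w$ by $2\ell+1$ steps. By (1), a collision occurs with probability $O(p^2\ell^2/n)=o(1)$. If there is none, (B1) and (B2) hold.

For (B3), condition on $G$ and $h$, and fix a geodesic from each node to $h$. The expected number of ordered pairs of distinct ports in which the second lies on the geodesic of the first is $O(p^2\ell/n)=o(1)$.

So Lemma 9 applies w.h.p. Since $G$ has bounded degrees, it is not isomorphic to $\bar G$. ∎

## V. Reconstructibility from inexact data

In practice, $T_X$ is known only approximately. We measure the error in the norm $\|T\|_\infty=\sup_{\operatorname{Re}s=0}\|T(s)\|$. For $\Lambda\geq2$, let $\mathcal X_\Lambda$ be the set of matrices in $\mathcal Q_+(G)$, for any graph $G$, whose edge weights are at least $1/\Lambda$ and whose eigenvalues lie in $[-\Lambda,-1/\Lambda]$.

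**Theorem 11.** *There are constants $c,K>0$, depending only on $\Lambda$, such that the following hold.*

*(a) Let $(G;W)$ be $r$-anchored and $X\in\mathcal Q_+(G)\cap\mathcal X_\Lambda$. Let $\bar X\in\mathcal X_\Lambda$ have the same ports and at most $n$ nodes. If $\eta=\|T_X-T_{\bar X}\|_\infty\le e^{-Kr}$, then after a relabeling of the hidden nodes,*

$$
\bar X\in\mathcal Q_+(G)\qquad\text{and}\qquad\max_{x,y}|X_{xy}-\bar X_{xy}|\le e^{Kr}\sqrt\eta .
$$

*(b) Let $G$ and $W$ be arbitrary, with $|W|=p\geq1$. Let $X\in\mathcal Q_+(G)\cap\mathcal X_\Lambda$ have its eigenvalues in $[-\Lambda+1/\Lambda,-2/\Lambda]$. Then there is a diagonal matrix $\Theta$ with $\|\Theta\|=1/\Lambda$ such that*

$$
\|T_{X+\Theta}-T_{X-\Theta}\|_\infty\le Ke^{-cn/p^2}.
$$

*Proof.* Substitute $s=(1+z)/(1-z)$, so that the imaginary axis corresponds to $|z|=1$. For $X\in\mathcal X_\Lambda$, the matrix $\Omega=(I+X)(I-X)^{-1}$ has norm at most $\tau=(\Lambda-1)/(\Lambda+1)$. For $|z|<1/\tau$ we obtain

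$$
T_X=(1-z)\sum_{i\geq0}C_i(X)z^i,\qquad C_i(X)=M^\top(-\Omega)^i(I-X)^{-1}M,\qquad\|C_i(X)\|\le\tau^i. \tag{11}
$$

(a) Each entry of $T_X-T_{\bar X}$ has modulus at most $\eta$ on $|z|=1$. By (11), it is $O(1)$ on $|z|=\tau^{-1/2}$. By Hadamard's three-circles theorem and the maximum principle, it is $O(\sqrt\eta)$ on $|z|\le\tau^{-1/4}$. This disk contains the image of a circle $|s|=\varrho$, for some $\varrho>\Lambda$ depending only on $\Lambda$. Cauchy's formula on that circle shows that the Markov parameters of order at most $2r+2$ differ by at most $e^{O(r)}\sqrt\eta$.

For ports at distance $i$, the Markov parameter of order $i$ is at least $\Lambda^{-i}$, and those of lower order vanish. For large $K$, the hypothesis of Lemma 1 therefore holds, and the two graphs agree.

The products in (3) lie in $[\Lambda^{-2r-1},\Lambda^{2r+1}]$. Moreover, $\|X_\circ\|,\|\bar X_\circ\|\le2\Lambda$. All degrees are at most $\Lambda^4$, since each row of $X$ has Euclidean norm at most $\Lambda$. Hence the recovery of $X$ through (2)–(4) magnifies errors by a factor of at most $e^{O(r)}$.

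(b) Let $t=\lfloor(n-1)/p^2\rfloor$. The diagonal matrices of norm $1/\Lambda$ form a centrally symmetric topological sphere of dimension $n-1$, and $X\pm\Theta\in\mathcal X_\Lambda$ for all of them. The map $\Theta\mapsto(C_i(X+\Theta))_{i<t}$ is continuous, with values in a space of dimension at most $n-1$. By the Borsuk–Ulam theorem, it takes the same value at some $\Theta$ and at $-\Theta$. By (11), the two transfer matrices then differ by at most $4\tau^t/(1-\tau)$. The claim follows from $t\geq n/p^2-1$. ∎

In the setting of Theorem 7 we have $r\le\log n$. Within $\mathcal X_\Lambda$, an accuracy of $n^{-O(1)}$ thus determines the graph exactly and the entries to any prescribed inverse polynomial precision. For $p\le\sqrt n/(\log n)^2$, in contrast, two state matrices at constant distance can have transfer matrices within $Ke^{-c(\log n)^4}$ of each other. This holds for every placement of the ports, and even if the graph is known.

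## VI. Conclusions

We have studied the reconstruction of undirected networks with positive weights when only an upper bound on the size of the competitor, namely the true number of nodes, is given. For random graphs with degrees between $5$ and a constant, and randomly placed ports, the required number of ports is $\sqrt n$ up to logarithmic factors. Above this threshold, reconstruction is unique for every choice of weights. Below it, reconstruction fails on an open set of state matrices. Under uniform bounds on weights and eigenvalues, the same threshold separates polynomial from superpolynomial sensitivity to errors.

Some questions remain. Formulas (2)–(4) give the weights explicitly, but Lemma 1 is a uniqueness statement, and we do not give an efficient algorithm for finding the graph. We have not determined the correct power of $\log n$. Degrees $3$ and $4$ are not covered, because a node on a short cycle may then have fewer than three free edges. Finally, Theorem 10 concerns an unknown graph. It leaves open whether fewer ports give identifiability for all weights when the graph is known and the data are exact.
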